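\documentclass{article}

\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{assumptionM}{Assumption M}
\newtheorem*{assumptionT}{Assumption T}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\labelenumi}{(\alph{enumi})}

\begin{document}

\title{Confidence Sets Based on Thresholding Estimators:\\
A Short Proof by Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Schneider's theorem on confidence
intervals around hard-, soft-, and adaptive soft-thresholding estimators in
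Gaussian regression. The theorem determines the infimal coverage
probabilities when the error variance is known, and it states that the
shortest valid intervals are symmetric. Earlier derivations treat the three
estimators separately. We treat them together, by comparing the lengths and
midpoints of intervals. The comparison works because the amount of
shrinkage is a convex, non-increasing function of the size of the estimate.
The same argument proves the accompanying theorems for unknown error
variance, and adds an explicit error bound in finite samples.
\end{abstract}

\section{Introduction}
\label{intro}

We consider fixed-width confidence intervals for one coefficient of a
Gaussian linear model, placed around a thresholded least-squares estimator.
The rules of interest are hard-, soft-, and adaptive soft-thresholding. For
an orthogonal design, the last two give the Lasso of \citet{tib96} and the
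adaptive Lasso of \citet{zou06}. The coverage probability of such an
interval is a discontinuous function of the unknown coefficient, and the
problem is to find its infimum.

Theorem~12 of \citet{sch16}, the main finite-sample result of that paper,
gives this infimum for known error variance and identifies the shortest
interval of any prescribed level.\footnote{Results of \citet{sch16} are
numbered as in the arXiv version.} It is proved by rescaling to the location
model and quoting Propositions~1--3 and Theorem~5 of \citet{poesch10}, where
the estimators are analyzed one at a time. The hard-thresholding formula
comes in turn from \citet{poe09}, who tabulates the coverage probability
piece by piece in three regimes for the threshold. \citet{ewasch18} give a
structural argument for the Lasso in any dimension, which recovers the
soft-thresholding formula by showing that the worst case lies at infinity.
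For the other two rules the worst case lies elsewhere. The multivariate
results of \citet{amasch} on the adaptive Lasso are asymptotic.

\emph{Our contribution is one elementary argument that proves the whole
theorem for all three estimators.} For each parameter value, the
least-squares errors that lead to coverage form an interval. The normal
probability of an interval falls when it is shortened and when its midpoint
is moved away from zero. We show that one limiting interval is the worst in
both respects. Convexity of the shrinkage gives the statement about lengths,
and monotonicity gives the statement about midpoints. The optimality of
symmetric confidence intervals then needs no further optimization: at a
given total length, asymmetry leaves the length of the worst interval
unchanged and moves its midpoint away from zero. We also obtain the other
three theorems of \citet{sch16}, numbered 15, 17, and 19, from a single
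inequality for the case of unknown variance.

Several ingredients are known. The division of the parameter line into three
ranges appears in \citet{poesch10}. For hard-thresholding, \citet{poe09}
identifies the infimum as a one-sided limit at a jump. Our function $r$, the
generalized inverse of the rule minus the identity, is the one used to
construct penalties from thresholding rules by \citet{ant07} and
\citet{she09}. Lemma~\ref{gauss} is a one-dimensional form of the inequality
of \citet{and55}, and it is a standard tool for intervals around biased
estimators \citep[e.g.][]{don94}. For unknown variance, we follow
\citet{sch16} in conditioning on the variance estimator and evaluating the
coverage slightly beyond the jump. The new step, as far as we know, is the
simultaneous comparison of lengths and midpoints through $r$. No result of
the papers cited is assumed in the proofs.

Section~\ref{model} sets up the problem and Section~\ref{aux} states three
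elementary lemmas. The theorems are in Section~\ref{confs}, followed by a
summary in Section~\ref{summ}. Appendix~\ref{overview} matches our
statements with those of \citet{sch16}, and Appendix~\ref{proofs} contains
all proofs.

\section{The Model and the Estimators}
\label{model}

\begin{assumptionM}
We observe $y=X\theta+u$ with $u\sim N(0,\sigma^2I_n)$, where
$\theta\in\R^k$, $\sigma>0$, and $X$ is a fixed $n\times k$ matrix of rank
$k\geq1$.
\end{assumptionM}

Both $k$ and $X$ may depend on $n$ in any way. Let $\hat\theta_{LS}$ be the
least-squares estimator and, if $m=n-k\geq1$, let
$\hat\sigma^2=\|y-X\hat\theta_{LS}\|^2/m$. Fix a component $i$ and a tuning
parameter $\eta_{i,n}>0$, and put
\[
\xi_{i,n}=\big(((X'X/n)^{-1})_{ii}\big)^{1/2},\qquad
\kappa=n^{1/2}/\xi_{i,n},\qquad e=n^{1/2}\eta_{i,n}.
\]

\begin{definition}
The hard-, soft-, and adaptive soft-thresholding rules vanish on $[-e,e]$,
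and for $|w|>e$ they equal
\[
\tau_H(w)=w,\qquad \tau_S(w)=w-e\sgn(w),\qquad \tau_{AS}(w)=w-e^2/w.
\]
The estimators belonging to a rule $\tau$, for known and for unknown
variance, are
\[
\hat\theta_i=(\sigma/\kappa)\,\tau(\kappa\hat\theta_{LS,i}/\sigma),\qquad
\tilde\theta_i=(\hat\sigma/\kappa)\,\tau(\kappa\hat\theta_{LS,i}/\hat\sigma).
\]
\end{definition}

These are the estimators of \citet{sch16}, with thresholds
$\sigma\xi_{i,n}\eta_{i,n}$ and $\hat\sigma\xi_{i,n}\eta_{i,n}$. For real
numbers $a_{i,n},b_{i,n}\geq0$ we study the intervals
\[
C=[\hat\theta_i-\sigma a_{i,n},\,\hat\theta_i+\sigma b_{i,n}],\qquad
E=[\tilde\theta_i-\hat\sigma a_{i,n},\,\tilde\theta_i+\hat\sigma b_{i,n}].
\]
All results are stated in the standardized quantities
\begin{equation}
\label{units}
a=n^{1/2}a_{i,n}/\xi_{i,n},\qquad b=n^{1/2}b_{i,n}/\xi_{i,n},\qquad L=a+b.
\end{equation}
The parameter $\nu=\kappa\theta_i/\sigma$ ranges over $\R$. The error
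$Z=\kappa(\hat\theta_{LS,i}-\theta_i)/\sigma$ is standard normal. If
$m\geq1$, it is independent of $V=\hat\sigma/\sigma$, and
$mV^2\sim\chi^2_m$. In terms of the \emph{acceptance set}
\[
A(\nu)=\{z\in\R:\ \nu-b\leq\tau(\nu+z)\leq\nu+a\},
\]
the definitions give
\begin{equation}
\label{reduce}
\theta_i\in C\iff Z\in A(\nu),\qquad\quad
\theta_i\in E\iff Z/V\in A(\nu/V).
\end{equation}
We write $\Phi$ and $\phi$ for the standard normal distribution function and
density, $T_m$ for the distribution function of $Z/V$ (Student's $t$ with
$m$ degrees of freedom), and $x_+=\max(x,0)$.

\section{Auxiliary Results: Acceptance Sets}
\label{aux}

We need only the following property of the rule. In it, $r(x)$ is the amount
by which an observation may exceed $x$ before the estimate does.

\begin{assumptionT}
The rule $\tau$ is odd, and there is a continuous, non-increasing, convex
function $r:[0,\infty)\to[0,\infty)$ with $r(0)=e$ such that
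\begin{equation}
\label{inverse}
\tau(w)\leq x\iff w\leq x+r(x)\qquad\text{for all }w\in\R,\ x\geq0.
\end{equation}
\end{assumptionT}

Since $\tau(e)\leq0\leq x$, the equivalence (\ref{inverse}) implies
\begin{equation}
\label{slope}
r(x)\geq e-x\qquad\text{for all }x\geq0.
\end{equation}

\begin{lemma}[The three rules]
\label{rules}
The rules $\tau_H$, $\tau_S$, and $\tau_{AS}$ satisfy Assumption~T with
\[
r_H(x)=(e-x)_+,\qquad r_S(x)=e,\qquad r_{AS}(x)=\sqrt{x^2/4+e^2}-x/2.
\]
\end{lemma}

From now on, $\tau$ is any rule satisfying Assumption~T.

\begin{lemma}[Acceptance sets]
\label{accept}
If $-a\leq\nu\leq b$, then $A(\nu)\supseteq[-b,a]$. For $x>0$ we have, up to
one endpoint,
\begin{equation}
\label{sets}
\begin{aligned}
A(b+x)&=[-b+r(x),\ a+r(x+L)],\\
A(-a-x)&=[-b-r(x+L),\ a-r(x)].
\end{aligned}
\end{equation}
\end{lemma}

Let $G(c,h)=\Phi(c+h)-\Phi(c-h)$ be the standard normal probability of the
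interval with midpoint $c$ and half-length $h\geq0$.

\begin{lemma}[Normal probability of an interval]
\label{gauss}
The function $G$ is even in $c$ and strictly increasing in $h$, with
$G(c,0)=0$. For $h>0$ it is strictly decreasing in $|c|$.
\end{lemma}

\section{Main Results: Confidence Sets}
\label{confs}

The worst case is described by the interval
\[
J=[\,e-\min(a,b),\ \max(a,b)+r(L)\,].
\]
Its midpoint and half-length are
\begin{equation}
\label{ch}
c=\frac{|a-b|+e+r(L)}{2},\qquad h=\frac{L+r(L)-e}{2},
\end{equation}
and $h\geq0$ by (\ref{slope}). The asymmetry $|a-b|$ enters only through $c$.

\subsection{Known-Variance Case}

\begin{theorem}
\label{known}
Let Assumptions M and T hold, and let $0<\alpha<1$.
\begin{enumerate}
\item For all $a,b\geq0$ and $\sigma>0$,
\[
\inf_{\theta\in\R^k}P_{\theta,\sigma}(\theta_i\in C)=G(c,h)
=\Phi\big(\min(a,b)-e\big)-\Phi\big(-\max(a,b)-r(a+b)\big).
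\]
\item The equation $\Phi(t-e)-\Phi(-t-r(2t))=1-\alpha$ has exactly one
solution $t=a^*$ in $[0,\infty)$, and $a^*>0$. The interval $C$ with
$a=b=a^*$ has infimal coverage probability $1-\alpha$. Every other interval
$C$ with infimal coverage probability at least $1-\alpha$ is strictly
longer.
\end{enumerate}
\end{theorem}

Inserting the functions of Lemma~\ref{rules} gives Theorem~12 of
\citet{sch16}, written in the units (\ref{units}).\footnote{The adaptive
soft-thresholding formula is printed there with an unmatched parenthesis
under the square root. The form below agrees with Proposition~3 of
\citet{poesch10}.}

\begin{corollary}
\label{three}
For $a\leq b$, the infimal coverage probability of $C$ is
\[
\begin{array}{ll}
\Phi(a-e)-\Phi(-b)\ \text{ if }e\leq a+b,\quad 0\ \text{ if }e>a+b,
 &\text{for }\tau_H,\\[1ex]
\Phi(a-e)-\Phi(-b-e)&\text{for }\tau_S,\\[1ex]
\Phi(a-e)-\Phi\Big((a-b)/2-\sqrt{((a+b)/2)^2+e^2}\Big)\quad
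 &\text{for }\tau_{AS}.
\end{array}
\]
For $a>b$, the same formulas hold with $a$ and $b$ exchanged. For each rule
and each $0<\alpha<1$, there is a unique shortest interval $C$ with infimal
coverage probability at least $1-\alpha$, and its infimal coverage
probability equals $1-\alpha$. It has $a_{i,n}=b_{i,n}=a^*/\kappa$, where
$a^*$ is the unique real solution $t$ of
\[
\begin{array}{ll}
\Phi(t-e)-\Phi(-t)=1-\alpha&\text{for }\tau_H,\\[1ex]
\Phi(t-e)-\Phi(-t-e)=1-\alpha&\text{for }\tau_S,\\[1ex]
\Phi(t-e)-\Phi\big(-\sqrt{t^2+e^2}\big)=1-\alpha\quad&\text{for }\tau_{AS}.
\end{array}
\]
In each case $a^*>0$, and for hard-thresholding
$a^*/\kappa>\xi_{i,n}\eta_{i,n}/2$.
\end{corollary}

\subsubsection{Comparison of lengths}

On $(0,\infty)$ we have $r_H<r_{AS}<r_S$. By Theorem~\ref{known}(a), the
infimal coverage probabilities at $a=b=t>0$ are ordered in the same way. The
largest of them, $G(e,t)$, is below the coverage probability $G(0,t)$ of the
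interval around the least-squares estimator. This recovers the ordering found
by \citet{poesch10},
\[
\Phi^{-1}(1-\alpha/2)<a^*_S<a^*_{AS}<a^*_H.
\]

\subsubsection{Other rules}

Theorem~\ref{known} also covers the rule of the minimax concave penalty
\citep{zha10}, for which $r(x)=(e-x/\gamma)_+$ with $\gamma>1$. Convexity
cannot be dropped from Assumption~T. The SCAD rule of \citet{fanli01} has
$r(x)=\min\{e,(\gamma e-x)_+/(\gamma-1)\}$ with $\gamma>2$ and meets all the
other requirements. Take $a=b=e/2$, so that $J=[e/2,3e/2]$.
Lemma~\ref{accept}, whose proof does not use convexity, shows that $A(b+e)$
has endpoints $e/2$ and $e/2+r(2e)<3e/2$. The coverage probability at
$\nu=b+e$ is therefore less than $P(Z\in J)$.

\subsection{Unknown-Variance Case}

The same interval $J$ controls the coverage of $E$. Put
\[
Q_m=P(Z/V\in J)=T_m\big(\min(a,b)-e\big)-T_m\big(-\max(a,b)-r(a+b)\big).
\]

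\begin{theorem}
\label{unknown}
Let Assumptions M and T hold, and let $m=n-k\geq1$. For all $a,b\geq0$,
\[
0\ \leq\ \inf_{\theta\in\R^k,\,\sigma>0}P_{\theta,\sigma}(\theta_i\in E)-Q_m
\ \leq\ 3\left(\frac{(1+e)^2}{m}\right)^{1/3}.
\]
For soft-thresholding, the infimum equals $Q_m$.
\end{theorem}

\begin{corollary}
\label{equiv}
If $n-k\to\infty$ and $n^{1/2}\eta_{i,n}/(n-k)^{1/2}\to0$, then
\[
\sup_{a,b\geq0}\ \Big|\inf_{\theta,\sigma}P_{\theta,\sigma}(\theta_i\in E)
-\inf_{\theta}P_{\theta,\sigma}(\theta_i\in C)\Big|\longrightarrow0.
\]
For soft-thresholding, the condition $n-k\to\infty$ suffices.
\end{corollary}

\begin{remark}
The corresponding results of \citet{sch16} concern the case $a=b$. The
asymptotic ones also assume $\xi_{i,n}\eta_{i,n}\to0$ and
$\sup_n\xi_{i,n}^2/n<\infty$, neither of which is needed here.
\end{remark}

\section{Summary}
\label{summ}

For a thresholding rule with convex, non-increasing shrinkage, one limiting
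acceptance interval has both the least favorable length and the least
favorable midpoint. This gave the exact infimal coverage probability and the
optimality of symmetric intervals for known variance, with hard-, soft-, and
adaptive soft-thresholding as special cases. For unknown variance, the same
interval gave a lower bound on the coverage, together with an explicit bound
on how conservative it is.

\appendix

\section{Overview of Results}
\label{overview}

\begin{center}
\begin{tabular}{l|l|l}
statement & \citet{sch16} & this paper\\
\hline
known variance, coverage and shortest intervals & Thm.~12 &
Thm.~\ref{known}, Cor.~\ref{three}\\
unknown variance, finite samples & Props.~14, 16, 18 & Thm.~\ref{unknown}\\
unknown variance, asymptotic equivalence & Thms.~15, 17, 19 &
Cor.~\ref{equiv}
\end{tabular}
\end{center}

\section{Proofs}
\label{proofs}

\subsection{Proofs for Section~\ref{aux}}

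\begin{proof}[Proof of Lemma~\ref{rules}]
The rules are odd. Let $x\geq0$. For $w\leq e$ we have $\tau(w)\leq0\leq x$.
For $w>e$, the inequality $\tau(w)\leq x$ reads $w\leq x$, $w\leq x+e$, and
$w^2-xw-e^2\leq0$, respectively. Hence $\{w:\tau(w)\leq x\}$ is the closed
half-line with right endpoint $\max(x,e)$, $x+e$, and
$x/2+\sqrt{x^2/4+e^2}$, respectively. This is (\ref{inverse}). The required
properties of $r_H$ and $r_S$ are evident. The function $r_{AS}$ is the
Euclidean norm of $(x/2,e)$ minus $x/2$, so it is continuous and convex with
$r_{AS}(0)=e$. It is positive and decreasing because it equals
$e^2/(x/2+\sqrt{x^2/4+e^2})$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{accept}]
Let $-a\leq\nu\leq b$ and $-b\leq z\leq a$. Then $\nu+z\leq\nu+a$ and
$-(\nu+z)\leq b-\nu$, and both right-hand sides are non-negative. Since
$r\geq0$ and $\tau$ is odd, (\ref{inverse}) gives $\tau(\nu+z)\leq\nu+a$ and
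$-\tau(\nu+z)\leq b-\nu$. Thus $z\in A(\nu)$.

Next, $z\in A(b+x)$ means that $x\leq\tau(w)\leq x+L$ for $w=b+x+z$. By
(\ref{inverse}), the upper inequality is equivalent to $z\leq a+r(x+L)$, and
the lower one holds if $z>-b+r(x)$. If $z<-b+r(x)$, then $w<x+r(x)$. By
continuity, $w\leq x'+r(x')$ for some $0<x'<x$, so $\tau(w)\leq x'$ and the
lower inequality fails. This proves the first line of (\ref{sets}). The
second follows from the first, because for odd $\tau$
\begin{equation}
\label{mirror}
\text{replacing $(\nu,a,b)$ by $(-\nu,b,a)$ turns $A(\nu)$ into $-A(\nu)$.}
\end{equation}
\end{proof}

\begin{proof}[Proof of Lemma~\ref{gauss}]
The density $\phi$ is even and positive. For $c,h>0$ we have
$\partial G/\partial c=\phi(c+h)-\phi(c-h)<0$, since $c+h>|c-h|$.
\end{proof}

\subsection{Proofs for Section~\ref{confs}}

\begin{proof}[Proof of Theorem~\ref{known}]
(a) Increments of a convex function are non-decreasing. Each interval in
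(\ref{sets}) therefore has length
\[
L+r(x+L)-r(x)\ \geq\ L+r(L)-r(0)=2h.
\]
Since $r$ is non-negative and non-increasing, its midpoint has absolute value
at most
\[
\frac{|a-b|+r(x)+r(x+L)}{2}\ \leq\ \frac{|a-b|+r(0)+r(L)}{2}=c.
\]
The interval $[-b,a]$ satisfies the same two bounds, as $L\geq2h$ and
$|a-b|/2\leq c$. By Lemma~\ref{accept},
\begin{equation}
\label{key}
\text{every $A(\nu)$ contains an interval of length at least $2h$ with
midpoint in $[-c,c]$,}
\end{equation}
up to endpoints. Lemma~\ref{gauss} now gives $P(Z\in A(\nu))\geq G(c,h)$ for
all $\nu$. To see that the bound is sharp, we may assume $a\geq b$ by
(\ref{mirror}). The endpoints of $A(b+x)$ then tend to those of $J$ as
$x\downarrow0$. By (\ref{reduce}), the infimal coverage probability is
$G(c,h)=\Phi(h-c)-\Phi(-h-c)$, which is the stated expression.

(b) For $a=b=t$, write $c_t=(e+r(2t))/2$ and $h_t=t+(r(2t)-e)/2$ for the
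quantities in (\ref{ch}). The equation in (b) is $q(t)=1-\alpha$, where
$q(t)=G(c_t,h_t)$. The function $q$ is continuous, with $q(0)=0$ and
$q(t)\to1$ as $t\to\infty$. So there is a solution, and every solution is
positive. Let $a^*$ be any solution. Then $h_{a^*}>0$. For $0\leq t<a^*$,
convexity and $h_0=0$ give $h_t\leq(t/a^*)h_{a^*}<h_{a^*}$, while
$c_t\geq c_{a^*}\geq0$. Hence
\[
q(t)<1-\alpha\qquad\text{for }0\leq t<a^*,
\]
which also shows that the solution is unique.

Now let $(a,b)$ have infimal coverage probability at least $1-\alpha$. By
part (a), (\ref{ch}), and Lemma~\ref{gauss},
\[
1-\alpha\ \leq\ G\big(c_{L/2}+|a-b|/2,\ h_{L/2}\big)\ \leq\ q(L/2).
\]
The first inequality forces $h_{L/2}>0$, so the second is strict unless
$a=b$. It follows that $L\geq2a^*$, with equality only if $a=b=a^*$. As $C$
has length $\sigma L/\kappa$, this proves (b).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{three}]
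Apply Theorem~\ref{known} with Lemma~\ref{rules}. For $a\leq b$, the argument
$-b-r(a+b)$ equals $-b-e$ for $r_S$ and $(a-b)/2-\sqrt{((a+b)/2)^2+e^2}$ for
$r_{AS}$. For $r_H$ it equals $-b$ if $e\leq a+b$. Otherwise it equals $a-e$,
and the two terms cancel. In particular, $a^*>e/2$ for hard-thresholding,
that is, $a^*/\kappa>\xi_{i,n}\eta_{i,n}/2$. Setting $a=b=t$ gives the three
equations on the ranges $t>e/2$, $t>0$, and $t>0$, respectively. Outside
these ranges their left-hand sides are non-positive, so there are no other
real solutions.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{unknown}]
By (\ref{reduce}) and independence, the coverage probability given $V=v$ is
$P(Z\in vA(\nu/v))$. By (\ref{key}) and Lemma~\ref{gauss}, it is at least
$G(vc,vh)=P(Z\in vJ)$. Averaging over $V$ gives the lower bound.

For the remaining claims we may assume $a\geq b$ by (\ref{mirror}), so that
$J=[e-b,\,a+r(L)]$. For soft-thresholding, (\ref{sets}) gives
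$A(\nu/v)\subseteq J$ whenever $\nu>bv$. The coverage probability is thus at
most $Q_m+P(bV\geq\nu)$, which tends to $Q_m$ as $\nu\to\infty$.

For a general rule put $\delta=(m(1+e))^{-1/3}$. The asserted upper bound is
$3(1+e)\delta$, so we may assume $\delta\leq1/2$. Since $|V-1|\leq|V^2-1|$,
Chebyshev's inequality yields
\begin{equation}
\label{cheb}
P(|V-1|>\delta)\leq\frac{2}{m\delta^2}=2(1+e)\delta.
\end{equation}
Take $\nu=b(1+\delta)+\eps$ with $\eps>0$, and let $|v-1|\leq\delta$. Then
$x=\nu/v-b$ satisfies $0<vx\leq2b\delta+\eps$. By (\ref{sets}),
(\ref{slope}), and $r(x+L)\leq r(L)$,
\[
vA(\nu/v)\ \subseteq\ vJ\,\cup\,[\,v(e-b)-vx,\ v(e-b)\,].
\]
Let $d=(b-e)_+$. As $v\geq1/2$, the density $\phi$ is at most $\phi(d/2)$ on
the last interval. Using $b\leq e+d$ and $\sup_t t\phi(t)=\phi(1)$, we bound
the normal probability of that interval by
\[
(2b\delta+\eps)\,\phi(d/2)\ \leq\ 2\delta\big(e\,\phi(0)+2\phi(1)\big)+\eps
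\ \leq\ (1+e)\delta+\eps,
\]
where the last step uses $\phi(0)<1/2$ and $\phi(1)<1/4$. Together with
(\ref{cheb}), this shows that the coverage probability at $\nu$ is at most
$Q_m+3(1+e)\delta+\eps$. Now let $\eps\downarrow0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{equiv}]
We have $|Q_m-G(c,h)|\leq2\sup_x|T_m(x)-\Phi(x)|$. The right-hand side tends
to zero as $m\to\infty$, because pointwise convergence of distribution
functions to a continuous distribution function is uniform (P\'olya's
theorem). The claims follow from Theorems~\ref{known}(a) and~\ref{unknown},
since $m\to\infty$ and $e/m^{1/2}\to0$ imply $(1+e)^2/m\to0$.
\end{proof}

\end{document}
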